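\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\def\cH{\mathcal H}\def\cY{\mathcal Y}\def\cZ{\mathcal Z}
\def\cG{\mathcal G}\def\cE{\mathcal E}\def\cR{\mathcal R}
\def\fC{\mathfrak C}\def\Uad{\mathcal U_{ad}}
\def\d{\,\mathrm d}\def\R{\mathbb R}\def\N{\mathbb N}

\begin{document}
\title[A linear criterion for Galerkin value functions]
{A linear criterion for the convergence of Galerkin value functions in semilinear optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Galerkin approximations of finite-horizon optimal control problems are studied for semilinear equations in Hilbert spaces, with bounded additive controls. For a stable and consistent scheme, and in the absence of blow-up, we prove that the value functions converge as soon as the \emph{linear} controlled states converge at the final time, uniformly in the control. The nonlinearity is locally Lipschitz and may lose regularity, up to a critical exponent, in norms for which the linear scheme is stable and consistent. This removes from the theorem of Chekroun, Kr\"oner and Liu the residual energy assumption, the bounds on Galerkin states, the Lipschitz condition on the cost and the existence of minimizers, and it weakens the compactness of the control set. If the adjoint semigroups also converge, the criterion is necessary: when it fails, the values fail to converge for the quadratic tracking cost and some bounded, time-dependent nonlinearity that is globally Lipschitz in the state. Applications are given to the Navier--Stokes equations and to the energy-critical wave equation.

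\bigskip\noindent{\bf Keywords.} Galerkin approximations; Value functions; Collective compactness; Critical nonlinearities; Navier--Stokes equations
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

To compute an optimal control for an evolution equation, one usually projects the equation onto a finite-dimensional space and optimizes there. For linear equations this procedure has long been justified; see \cite{Gibson} for quadratic costs and \cite{Ferretti} for more general ones. For nonlinear equations, many results concern a particular model, such as parabolic boundary control \cite{Tro} or viscous flows \cite{CC}. Chekroun, Kr\"oner and Liu \cite{CKL} gave an abstract theorem for equations of the form
\begin{equation}\label{ODE}
y'=Ly+F(s,y)+\fC(u(s)),\quad s\in(t,T],\qquad y(t)=x,
\end{equation}
in a Hilbert space $\cH$, where $u$ takes values in a set $U$. Their framework was later applied to delay equations \cite{CKL2} and to harvesting problems \cite{CL}, and it is the closest earlier work known to us.

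Their main result \cite[Thm.~2.2]{CKL}\footnote{Numbers and labels of assumptions refer to the arXiv version of \cite{CKL}.} states that the Galerkin value functions converge for each $x$, uniformly in $t$. The linear parts satisfy the Trotter--Kato conditions {\bf (A0)}--{\bf (A2)}, and $F$ maps $\cH$ into itself and is Lipschitz on bounded sets. The set $U$ is convex and compact {\bf (A5)}. The exact and the Galerkin states are bounded uniformly in $u$ and $N$ {\bf (A6)}. The state cost is locally Lipschitz, and minimizers exist. Finally, with $\Pi_N$ denoting the Galerkin projector, the \emph{nonlinear} solutions are assumed to satisfy
\begin{equation}\label{A7}
\lim_{N\to\infty}\sup_u\sup_s\|(\mathrm{Id}-\Pi_N)y(s;x,u)\|=0 ,
\end{equation}
which is their key Assumption {\bf (A7)}. Nonlinearities that lose regularity, such as advection terms, are left as an open direction in \cite[Sect.~4]{CKL}.

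In this article we show that convergence is governed by a condition in which $F$ does not appear. With $L_N$ denoting the Galerkin approximation of $L$, it reads
\begin{equation}\label{LC}\tag{\bf LC}
\ell_N:=\sup_{u}\Big\|\int_0^T\big(e^{(T-s)L_N}\Pi_N-e^{(T-s)L}\big)\fC(u(s))\d s\Big\|\underset{N\to\infty}{\longrightarrow}0 .
\end{equation}
Throughout, $\fC$ and the control cost are bounded, and the linear scheme is stable and consistent in the sense of Assumption {\bf (B1)} below. Our results are the following.

\emph{Sufficiency.} If \eqref{LC} holds, $F$ satisfies the local Lipschitz condition {\bf (B2)}, and the exact equation does not blow up {\bf (B3)}, then the value functions converge for every continuous nonnegative state cost, uniformly for $(t,x)$ in compact sets; see Theorem~\ref{Thm_val}, our main result. Property \eqref{A7} and the bounds on the Galerkin states for large $N$ become conclusions. Condition \eqref{LC} follows from {\bf (A5)} and is strictly weaker. Assumption {\bf (B2)} allows a loss of regularity, including the critical losses of the two-dimensional Navier--Stokes equations and of the three-dimensional quintic wave equation. If the cost dominates the norm that controls $F$, pointwise convergence holds even without {\bf (B3)}; see Theorem~\ref{Thm_blowup}.

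\emph{Necessity.} Suppose that the adjoint Galerkin semigroups converge too. Fix one initial state and one coercive cost, for instance the quadratic tracking cost. Then the values converge for all bounded $F(s,y)$ that are globally Lipschitz in $y$ \emph{if and only if} \eqref{LC} holds; see Theorem~\ref{Thm_nec} and Corollary~\ref{Cor_iff}. Time-dependent nonlinearities are admitted in \cite[Rem.~2.3]{CKL} as well, and the ``only if'' part is false without them; see Remark~\ref{Rem_aut}.

Several of our tools come from elsewhere. The passage of compactness from linear responses to nonlinear trajectories is the mechanism behind the non-controllability theorem of Ball, Marsden and Slemrod \cite{BMS} and its semilinear extension \cite{Dirr}. Lemma~\ref{Lem_stab} is a version of the perturbation lemmas used for critical dispersive equations \cite{Tao}. Collective compactness is a classical notion \cite{Anselone}. Convergence of the adjoints is a standard requirement in the linear-quadratic theory \cite{Gibson}, and it is not automatic \cite{BIP}.

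The article is organized as follows. Sect.~\ref{Sec_prelim} fixes the setting. Convergence is proved near one trajectory in Sect.~\ref{Sec_traj}, uniformly in the control in Sect.~\ref{Sec_unif}, and for the value functions in Sect.~\ref{Sec_val}. The converse occupies Sect.~\ref{Sec_nec}, and Sect.~\ref{Sec_ex} explains how to check \eqref{LC}. Applications are given in Sect.~\ref{Sec_appl}, and Sect.~\ref{Sec_concl} lists what remains open.

\section{Galerkin value functions: Sufficient and necessary conditions for convergence}

\subsection{Preliminaries}\label{Sec_prelim}
Let $\cH$ be a real separable Hilbert space with norm $\|\cdot\|$, let $T>0$, and let $L$ generate a $C_0$-semigroup $E(t)$ on $\cH$. For $N\in\N$, let $\Pi_N$ be the orthogonal projector onto a finite-dimensional subspace $\cH_N$, and let $L_N$ be a linear operator on $\cH_N$. The subspaces need not be nested. We put
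\[
E_N(t):=e^{tL_N}\Pi_N,\qquad E_\infty(t):=E(t),\qquad S_Nf(t):=\int_0^tE_N(t-s)f(s)\d s .
\]
The index $N=\infty$ refers to the exact problem and is often omitted.

Let $U$ be a nonempty separable metric space, and let $\Uad$ be the set of measurable maps $u:[0,T]\to U$. The map $\fC:U\to\cH$ is Borel, with $c:=\sup_U\|\fC\|<\infty$.

To allow a loss of regularity, we fix exponents $1\le r<p<\infty$ and separable Banach spaces $X\hookrightarrow\cH\hookrightarrow Z$, with $\cH_N\subset X$ and $\cH$ dense in $Z$. For a compact interval $I$, let
\[
\cY(I):=C(I;\cH)\cap L^p(I;X),\qquad \|y\|_{\cY(I)}:=\sup_I\|y\|+\|y\|_{L^p(I;X)} .
\]
We write $\cY:=\cY([0,T])$, $\cZ:=L^r(0,T;Z)$ and $\kappa:=p/r-1>0$. Our first two assumptions are the following.

\begin{itemize}
\item[{\bf (B1)}] {\it There is $M\ge1$ such that for all $N\le\infty$, $x\in\cH$ and $f\in L^\infty(0,T;\cH)$,
\[
\|E_N(\cdot)x\|_{\cY}\le M\|x\|,\qquad \|S_Nf\|_{\cY}\le M\|f\|_{\cZ}.
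\]
Moreover, $E_N(\cdot)x\to E(\cdot)x$ in $\cY$ for each $x\in\cH$.}

\item[{\bf (B2)}] {\it The map $F:[0,T]\times X\to Z$ satisfies $F(\cdot,a)\in\cZ$ for each $a\in X$. For every $R$ there is $C_R$ such that
\[
\|F(s,a)-F(s,b)\|_Z\le C_R\,(1+\|a\|_X+\|b\|_X)^{\kappa}\,\|a-b\|_X
\]
for all $s\in[0,T]$ and all $a,b\in X$ with $\|a\|,\|b\|\le R$.}
\end{itemize}

We call the case $X=Z=\cH$, $(r,p)=(1,2)$ the \emph{basic setting}. There, by uniform boundedness, {\bf (B1)} only says that $E_N(t)x\to E(t)x$ uniformly on $[0,T]$ for each $x$. This follows from {\bf (A0)}--{\bf (A2)} by the Trotter--Kato theorem; see the proof of \cite[Lem.~2.1]{CKL}. The inequality in {\bf (B2)} then says that $F$ is Lipschitz on bounded sets, uniformly in time.

We record some consequences of {\bf (B1)}. The operators $S_N$ extend by density to $\cZ$. They remain causal: if $f=0$ on $[0,b]$, then $S_Nf=0$ on $[0,b]$. For $f\in L^\infty(0,T;\cH)$, Minkowski's inequality gives
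\begin{equation}\label{Mink}
\|S_Nf\|_{\cY}\le M\|f\|_{L^1(0,T;\cH)},\quad
\|(S_N-S)f\|_{\cY}\le\int_0^T\!\|(E_N-E)(\cdot)f(s)\|_{\cY}\d s .
\end{equation}
By dominated convergence and density,
\begin{equation}\label{strong}
S_Nf\to Sf\ \text{ in }\cY\qquad\text{for every }f\in\cZ .
\end{equation}
The map $(N,s,a)\mapsto E_N(s)a$ is continuous on $(\N\cup\{\infty\})\times[0,T]\times\cH$. Hence
\begin{equation}\label{orbit}
\{E_N(s)a:\ N\le\infty,\ s\in[0,T],\ a\in D\}\ \text{ is compact if $D\subset\cH$ is compact.}
\end{equation}

It is convenient to measure time from the initial instant $t\in[0,T]$. Extend $F$ by zero to times $s>T$, and set $F^t(y)(s):=F(t+s,y(s))$. If $\|y\|,\|\tilde y\|\le R$ on an interval $I$, then {\bf (B2)} and H\"older's inequality give
\begin{equation}\label{Holder}
\|F^t(y)-F^t(\tilde y)\|_{L^r(I;Z)}\le C_R\big\|1+\|y\|_X+\|\tilde y\|_X\big\|_{L^p(I)}^{\kappa}\|y-\tilde y\|_{L^p(I;X)} .
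\end{equation}
The exponent $\kappa$ is critical, in the sense that no power of $|I|$ is gained here. For fixed $y\in\cY(I)$,
\begin{equation}\label{transl}
t\mapsto F^t(y)\ \text{ is continuous from }[0,T]\text{ into }L^r(I;Z).
\end{equation}
Indeed, for simple functions this is the continuity of translations in $L^r(\R;Z)$. A general $y$ is the limit in $L^p(I;X)$ of simple functions that are uniformly bounded in $\cH$, and \eqref{Holder} is uniform in $t$.

For $N\le\infty$, we denote by $y_N^{t,x,u}$ the solution in $\cY$, if there is one, of
\begin{equation}\label{mild}
y=E_N(\cdot)x+S_N\fC(u)+S_NF^t(y).
\end{equation}
It is unique by Lemma~\ref{Lem_stab} below. On $[0,T-t]$, and up to the shift of time, \eqref{mild} is the mild form of \eqref{ODE} if $N=\infty$. If $N<\infty$ it is the Galerkin system\footnote{Applying {\bf (B1)} to constant functions $f$ shows that $\Pi_N$ extends continuously to $Z$.}
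\[
y_N'=L_Ny_N+\Pi_NF(s,y_N)+\Pi_N\fC(u),\qquad y_N(t)=\Pi_Nx .
\]
After time $T-t$ the nonlinearity vanishes, so existence and boundedness need only be checked on $[0,T-t]$.

\subsection{Convergence of the states: Results near one trajectory}\label{Sec_traj}
We first show that an approximate solution is close to a solution, with constants independent of $N$.

\begin{lem}\label{Lem_stab}
Assume {\bf (B1)} and {\bf (B2)}. For every $\rho>0$ there are $\delta,\Lambda>0$ with the following property. Let $N\le\infty$, $t\in[0,T]$, $I=[0,b]\subset[0,T]$ and $g\in\cY(I)$. Then
\begin{equation}\label{fix}
y=g+S_NF^t(y)
\end{equation}
has at most one solution in $\cY(I)$. If $\|\tilde y\|_{\cY(I)}\le\rho$ and the defect $d:=g+S_NF^t(\tilde y)-\tilde y$ satisfies $\|d\|_{\cY(I)}\le\delta$, then a solution exists and $\|y-\tilde y\|_{\cY(I)}\le\Lambda\|d\|_{\cY(I)}$.
\end{lem}

\begin{proof}
Choose $\eta\in(0,1]$ with $MC_{\rho+1}(4\eta)^\kappa\le1/4$, and an integer $m\ge(T^{1/p}+\rho)^p/\eta^p$. Put $\Lambda:=2^{m+1}$ and $\delta:=\eta/\Lambda$. Divide $I$ into consecutive intervals $I_1,\dots,I_m$ with $\int_{I_j}(1+\|\tilde y\|_X)^p\le\eta^p$. The norm $|w|_*:=\max_j2^{-j}\|w\|_{\cY(I_j)}$ satisfies
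\[
2|w|_*\le\|w\|_{\cY(I)}\le\Lambda|w|_* .
\]
The function $\tilde y+w$ solves \eqref{fix} exactly when $w$ is a fixed point of
\[
\Gamma w:=d+S_N\big(F^t(\tilde y+w)-F^t(\tilde y)\big).
\]
Let $w,w'$ lie in the ball $\{|w|_*\le\|d\|_{\cY(I)}\}$. Their norms in $\cY(I)$ are at most $\eta$. By causality and \eqref{Holder},
\[
\|\Gamma w-\Gamma w'\|_{\cY(I_j)}\le\frac14\sum_{i\le j}\|w-w'\|_{\cY(I_i)}\le2^{j-1}|w-w'|_* .
\]
So $\Gamma$ contracts $|\cdot|_*$ by the factor $1/2$. Since $|\Gamma0|_*\le\frac12\|d\|_{\cY(I)}$, it maps the ball into itself. This proves existence and the estimate.

Given two solutions $y,y'$, choose the partition so fine that the Lipschitz factor in \eqref{Holder} for this pair is at most $1/(4M)$ on each $I_j$. The same computation gives $|y-y'|_*\le\frac12|y-y'|_*$.
\end{proof}

\begin{lem}\label{Lem_seq}
Assume {\bf (B1)} and {\bf (B2)}. Let $t_n\to t$ in $[0,T]$, $g_n\to g$ in $\cY$, and $N_n\to\infty$, where $N_n=\infty$ is allowed. Consider in $\cY$ the equations
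\[
y_n=g_n+S_{N_n}F^{t_n}(y_n),\qquad y=g+SF^t(y).
\]
\begin{itemize}
\item[(i)] If $y$ exists, then $y_n$ exists for large $n$, and $y_n\to y$ in $\cY$.
\item[(ii)] If the $y_n$ exist and are bounded in $\cY$, then $y$ exists.
\end{itemize}
\end{lem}

\begin{proof}
(i) The defect of $y$ in the $n$-th equation is
\[
g_n-g+S_{N_n}\big(F^{t_n}(y)-F^t(y)\big)+(S_{N_n}-S)F^t(y).
\]
It tends to zero by \eqref{strong} and \eqref{transl}, and Lemma~\ref{Lem_stab} applies. The same argument works on any interval $[0,b]$.

(ii) Let $\rho$ bound the $y_n$. Let $b^*$ be the supremum of those $b\le T$ for which the limit equation has a solution in $\cY([0,b])$, with $b^*=0$ if there are none. By uniqueness, these solutions define a function $y$ on $[0,b^*)$. By (i), $\|y\|_{\cY([0,b])}\le\rho$ for all $b<b^*$. Hence $f:=\mathbf 1_{[0,b^*)}F^t(y)$ belongs to $\cZ$, by \eqref{Holder}.

The function $\tilde y:=g+Sf\in\cY$ equals $y$ on $[0,b^*)$. For $b\in[b^*,T]$, its defect on $[0,b]$ is $S(\mathbf 1_{[b^*,b]}F^t(\tilde y))$. If $b^*<T$, this tends to zero as $b\downarrow b^*$, and Lemma~\ref{Lem_stab} contradicts the definition of $b^*$. Thus $b^*=T$, and $\tilde y$ is a solution on $[0,T]$.
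\end{proof}

\subsection{Convergence of the states: Uniformity in the control}\label{Sec_unif}
Let $\cR_N:=\{S_N\fC(u)(T):u\in\Uad\}$ be the linear reachable sets. Besides the linear convergence condition \eqref{LC}, we consider collective compactness and dual convergence:
\begin{itemize}
\item[{\bf (CC)}] {\it The set $\bigcup_{N<\infty}\cR_N$ is relatively compact in $\cH$.}
\item[{\bf (DC)}] {\it $E_N(t)^*x\to E(t)^*x$ for all $x\in\cH$ and $t\in[0,T]$.}
\end{itemize}
Intermediate times are reduced to the final time as follows. Fix $w_0\in U$. Given $u$ and $t$, let $\hat u$ equal $w_0$ on $[0,T-t)$ and $u(\cdot-T+t)$ afterwards. Then
\begin{equation}\label{shift}
S_N\fC(u)(t)=S_N\fC(\hat u)(T)-\int_t^TE_N(s)\fC(w_0)\d s,\qquad N\le\infty .
\end{equation}

\begin{lem}\label{Lem_lin}
Assume {\bf (B1)}.
\begin{itemize}
\item[(i)] \eqref{LC} implies {\bf (CC)}. Under {\bf (DC)} the two are equivalent.
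\item[(ii)] If \eqref{LC} holds, then $\{S\fC(u):u\in\Uad\}$ is relatively compact in $\cY$, and $\sup_u\|(S_N-S)\fC(u)\|_{\cY}\to0$.
\end{itemize}
\end{lem}

\begin{proof}
(i) For finite $N'$, the set $\cR_{N'}$ is bounded in $\cH_{N'}$, hence totally bounded. Every $\cR_N$ lies within distance $\ell_N+\ell_{N'}$ of it, where $\ell_\infty=0$. So \eqref{LC} implies that $\bigcup_{N\le\infty}\cR_N$ is totally bounded.

Conversely, assume {\bf (CC)} and {\bf (DC)}, and let $(u_N)$ be any sequence of controls. By \eqref{strong}, $\cR_\infty$ lies in the closure of $\bigcup_{N<\infty}\cR_N$. So the vectors $\xi_N:=(S_N-S)\fC(u_N)(T)$ lie in a compact set. For each $a\in\cH$,
\[
|\langle\xi_N,a\rangle|\le c\int_0^T\|E_N(s)^*a-E(s)^*a\|\d s\to0 .
\]
Hence $\|\xi_N\|\to0$, which gives \eqref{LC}.

(ii) Write $z_N:=S_N\fC(u)$. By \eqref{shift} and the first paragraph, the values $z_\infty(t)$ lie in a compact set $D$ independent of $u$ and $t$. Also by \eqref{shift}, $\|z_N(t)-z_\infty(t)\|\to0$ uniformly in $u$ and $t$.

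Let $m\in\N$ and $t_j:=jT/m$, and define $z_N^m(t):=E_N(t-t_j)z_N(t_j)$ on $[t_j,t_{j+1})$. We use the norm of $\cY$ also on the larger space $L^\infty(0,T;\cH)\cap L^p(0,T;X)$. Applying \eqref{Mink} on each of the $m$ intervals gives
\[
\|z_N-z_N^m\|_{\cY}\le McT\,(1+m^{1/p})/m .
\]
Since $p>1$, this tends to zero as $m\to\infty$, uniformly in $u$ and $N\le\infty$. It therefore suffices to prove both claims for $z_N^m$, with $m$ fixed. The function $z_\infty^m$ is the image of $(z_\infty(t_j))_j\in D^m$ under a bounded linear map, so it ranges in a compact set. On the $j$-th interval,
\[
z_N^m-z_\infty^m=E_N(\cdot-t_j)(z_N-z_\infty)(t_j)+(E_N-E)(\cdot-t_j)z_\infty(t_j).
\]
Both terms tend to zero uniformly in $u$, because the convergence in {\bf (B1)} is uniform on $D$.
\end{proof}

Our last assumption on the dynamics concerns only the exact equation.
\begin{itemize}
\item[{\bf (B3)}] {\it For each $(t,x)\in[0,T]\times\cH$, at least one of the following holds.}
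\begin{itemize}
\item[(a)] {\it The solutions $y^{t,x,u}$, $u\in\Uad$, exist and are bounded in $\cY$.}
\item[(b)] {\it For every measurable $f$ with values in the closed convex hull of $\fC(U)$, the equation $y=E(\cdot)x+Sf+SF^t(y)$ has a solution in $\cY$.}
\end{itemize}
\end{itemize}
Alternative (b) asks for existence only, with no estimate.

\begin{thm}\label{Thm_unif}
Assume {\bf (B1)}--{\bf (B3)} and \eqref{LC}. Let $D\subset\cH$ be compact, and put $Q:=[0,T]\times D\times\Uad$. Then $\{y^{t,x,u}:(t,x,u)\in Q\}$ is relatively compact in $\cY$. For all large $N$, the solution $y_N^{t,x,u}$ exists for every $(t,x,u)\in Q$, and
\[
\lim_{N\to\infty}\ \sup_{(t,x,u)\in Q}\|y_N^{t,x,u}-y^{t,x,u}\|_{\cY}=0 .
\]
\end{thm}

\begin{proof}
Take any $(t_n,x_n,u_n)\in Q$ and $N_n\to\infty$. By Lemma~\ref{Lem_lin}(ii), along a subsequence, $t_n\to t$, $x_n\to x$, and both $S\fC(u_n)$ and $S_{N_n}\fC(u_n)$ converge in $\cY$ to the same $z$. We claim that
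\[
y=E(\cdot)x+z+SF^t(y)
\]
has a solution in $\cY$. In case (a), apply Lemma~\ref{Lem_seq}(ii) to the bounded sequence $y^{t,x,u_n}$. In case (b), a subsequence of $\fC(u_n)$ converges weakly in $L^2(0,T;\cH)$ to some $f$. By Mazur's lemma, $f$ takes values in the closed convex hull of $\fC(U)$ almost everywhere. Since $z=Sf$, the claim follows.

By Lemma~\ref{Lem_seq}(i), along the subsequence, $y_{N_n}^{t_n,x_n,u_n}$ eventually exists, and both it and $y^{t_n,x_n,u_n}$ converge to $y$ in $\cY$. The initial sequences were arbitrary, so all three assertions follow.
\end{proof}

\subsection{Value functions: Convergence results}\label{Sec_val}
The costs are subject to the following condition.
\begin{itemize}
\item[{\bf (C)}] {\it The function $\cE:U\to[0,\infty)$ is bounded and Borel. The function $\cG:X\to[0,\infty)$ induces a continuous map $y\mapsto\cG(y(\cdot))$ from $\cY$ into $L^1(0,T)$.}
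\end{itemize}
Every continuous $\cG:\cH\to[0,\infty)$ qualifies. So does every continuous $\cG:X\to[0,\infty)$ with $\cG(a)\le C(1+\|a\|_X^p)$. For $N\le\infty$ we define
\[
J_N(t,x,u):=\int_0^{T-t}\!\big[\cG(y_N^{t,x,u}(s))+\cE(u(s))\big]\d s,\qquad v_N(t,x):=\inf_{u\in\Uad}J_N(t,x,u),
\]
with $J_N:=+\infty$ if the solution does not exist. For finite $N$, the value $v_N(t,x)$ depends on $x$ only through $\Pi_Nx$.

\begin{thm}\label{Thm_val}
Assume {\bf (B1)}--{\bf (B3)}, {\bf (C)} and \eqref{LC}. Then, for every compact $D\subset\cH$,
\[
\lim_{N\to\infty}\ \sup_{t\in[0,T]}\ \sup_{x\in D}|v_N(t,x)-v(t,x)|=0 .
\]
Moreover, if $J_N(t,x,u_N)-v_N(t,x)\to0$, then $J(t,x,u_N)\to v(t,x)$.
\end{thm}

\begin{proof}
If $y_n$ stays in a compact subset of $\cY$ and $\|y_n'-y_n\|_{\cY}\to0$, then $\cG(y_n')-\cG(y_n)\to0$ in $L^1(0,T)$, by {\bf (C)} and extraction of subsequences. Theorem~\ref{Thm_unif} therefore gives $\varepsilon_N:=\sup_Q|J_N-J|\to0$. On $[0,T]\times D$ we have $|v_N-v|\le\varepsilon_N$, and on $Q$ we have $0\le J-v\le J_N-v_N+2\varepsilon_N$.
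\end{proof}

\begin{rem}
Theorem~\ref{Thm_val}, in the basic setting, contains \cite[Thm.~2.2]{CKL}. The bound on the exact states in {\bf (A6)} gives {\bf (B3)}(a), and {\bf (A5)} gives \eqref{LC} by Lemma~\ref{Lem_check}(i) below. Since $\Pi_N=E_N(0)\to\mathrm{Id}$ strongly, the compactness in Theorem~\ref{Thm_unif} implies \eqref{A7}. Thus {\bf (A7)} is a consequence of the other hypotheses of that theorem.
\end{rem}

Blow-up can be allowed when the cost detects it.

\begin{thm}\label{Thm_blowup}
Assume {\bf (B1)}, {\bf (C)}, \eqref{LC}, and {\bf (B2)} with $C_R$ independent of $R$. Suppose that $\cG(a)\ge\alpha\|a\|_X^p-\beta$ for some $\alpha,\beta>0$. Then $v_N(t,x)\to v(t,x)$ in $[0,+\infty]$ for every $(t,x)\in[0,T]\times\cH$.
\end{thm}

\begin{proof}
If $J(t,x,u)<\infty$, then $J_N(t,x,u)\to J(t,x,u)$ by Lemma~\ref{Lem_seq}(i). Hence $\limsup v_N(t,x)\le v(t,x)$.

Suppose now that $\lambda:=\liminf v_N(t,x)$ is finite. Along a subsequence, choose $u_N$ with $J_N(t,x,u_N)\to\lambda$. The states $y_N:=y_N^{t,x,u_N}$ are bounded in $L^p(0,T-t;X)$. By \eqref{Holder}, $F^t(y_N)$ is bounded in $\cZ$, and so $y_N$ is bounded in $\cY$. By Lemma~\ref{Lem_lin}(ii), we may assume that $S_N\fC(u_N)$ and $S\fC(u_N)$ have a common limit in $\cY$. Lemma~\ref{Lem_seq}(ii) provides a solution $y$ of the limit equation. By Lemma~\ref{Lem_seq}(i), $y^{t,x,u_N}$ eventually exists, and both it and $y_N$ tend to $y$. Thus $v(t,x)\le J(t,x,u_N)\to\lambda$.
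\end{proof}

\subsection{Value functions: Necessity of the linear criterion}\label{Sec_nec}
In this subsection we work in the basic setting. Let $\mathcal F$ be the class of bounded maps $F:[0,T]\times\cH\to\cH$ that are measurable in time and globally Lipschitz in the state, uniformly in time. They satisfy {\bf (B2)} and {\bf (B3)}. We call a cost \emph{coercive} if it satisfies {\bf (C)}, $\cG$ is bounded on bounded sets, and $\cG(a)\to\infty$ as $\|a\|\to\infty$. An example is $\cG(a)=\|a-y_d\|^2$.

\begin{thm}\label{Thm_nec}
Assume {\bf (B1)}, and suppose that {\bf (CC)} fails. Fix a coercive cost and $x\in\cH$. Then for every $\Delta>0$ there is $F\in\mathcal F$ such that
\[
v(0,x)\ge\Delta+\liminf_{N\to\infty}v_N(0,x).
\]
\end{thm}

We construct a force that drives every exact trajectory far away. Its direction depends on the state. Along a sequence of Galerkin trajectories, that direction is orthogonal to the Galerkin space, so these trajectories do not feel the force.

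\begin{proof}
Write $z_N^u:=E_N(\cdot)x+S_N\fC(u)$, and let $R\ge1$ bound $\|z_N^u(t)\|$ for all $N\le\infty$, $u$ and $t$. We distinguish \emph{Case 1}, in which $\cR_\infty$ is not relatively compact, and \emph{Case 2}, in which it is.

\medskip
{\sc Step 1}: Functionals that detect the Galerkin trajectories. There are controls $u_n$ and indices $\nu_n$, $n\ge1$, such that $\zeta_n:=z_{\nu_n}^{u_n}(T)$ has no convergent subsequence. In Case 1 we take $\nu_n=\infty$. In Case 2 we take $\nu_n$ finite; then $\nu_n\to\infty$, since each $\cR_N$ is relatively compact. After extraction, $\zeta_n\rightharpoonup\zeta$ and $\|\zeta_n-\zeta\|\to\alpha>0$. Put
\[
p_n:=3\alpha^{-2}(\zeta_n-\zeta),\qquad q_n(t):=E_{\nu_n}(T-t)^*p_n .
\]
Then $p_n\rightharpoonup0$ and $\langle\zeta_n,p_n\rangle\to3$. The curves $q_n$ are continuous, since the adjoint of a $C_0$-semigroup on a Hilbert space is a $C_0$-semigroup. By \eqref{orbit},
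\begin{equation}\label{null}
\sup_{t\in[0,T]}\,\sup_{a\in D}|\langle q_n(t),a\rangle|\to0\qquad\text{for every compact }D\subset\cH .
\end{equation}
Fix also a unit vector $p_0$, and put $q_0(t):=E(T-t)^*p_0$ and $P:=\sup_{n\ge0}\|p_n\|$. Choose $h\in(0,T/3]$ so small that $3hMcP\le1/8$ and $\|q_0\|\ge1/2$ on $I:=[T-3h,T]$. For $n\ge1$ and every control $u$,
\[
\langle z_{\nu_n}^u(t),q_n(t)\rangle=\langle E_{\nu_n}(T)x,p_n\rangle+\int_0^t\langle E_{\nu_n}(T-s)\fC(u(s)),p_n\rangle\d s ,
\]
so this function has oscillation at most $1/8$ on $I$. Discarding finitely many $n\ge1$, we get $\langle z_{\nu_n}^{u_n},q_n\rangle\ge2$ on $I$.

In Case 2, let $N_n:=\nu_n$. In Case 1, choose a finite $N_n\ge n$ so large that $\|z_{N_n}^{u_n}-z_\infty^{u_n}\|\le1/(MP)$ on $I$. In both cases $N_n\to\infty$ and
\begin{equation}\label{detect}
\langle z_{N_n}^{u_n}(t),q_n(t)\rangle\ge1,\quad\text{hence}\quad\|q_n(t)\|\ge1/R,\qquad t\in I,\ n\ge1 .
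\end{equation}
In Case 2, all values $z_\infty^u(t)$ lie in one compact set, by \eqref{shift}. Using \eqref{null} and discarding finitely many more indices, we obtain for all $u$ and $n\ge1$
\begin{equation}\label{osc}
\operatorname*{osc}_I\,\langle z_\infty^u,q_n\rangle\le\tfrac18\ \text{ in Case 1},\qquad
\sup_I|\langle z_\infty^u,q_n\rangle|\le\tfrac1{16}\ \text{ in Case 2}.
\end{equation}

\medskip
{\sc Step 2}: Almost orthogonal curves. Put $\gamma:=h/(4R^2MP)$. Let $A>0$, and choose $\varepsilon>0$ with $AT\varepsilon\le1/16$ and $4T^2\varepsilon\le3\gamma^2/4$. We select recursively a list of curves on $I$,
\[
(e_0,e_1,e_2,e_3,e_4,\dots)=(f_0,d_1,f_1,d_2,f_2,\dots),
\]
of the form
\[
d_k=q_{n_k},\qquad f_k=(\mathrm{Id}-P_k)\,q_{m_k}.
\]
Here $m_0=0$, $P_0=0$, $1\le n_1<n_2<\cdots$, and $P_k$ is the orthogonal projector onto $\cH_{N_{n_1}}+\dots+\cH_{N_{n_k}}$. We require that $\|f_k\|\ge1/(2R)$ on $I$, and that
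\begin{equation}\label{orth}
|\langle E(\sigma)e_i(s),E(\tau)e_j(t)\rangle|\le\varepsilon\,2^{-i-j}\qquad(i\ne j;\ s,t\in I;\ \sigma,\tau\in[0,T]).
\end{equation}
This is possible. Once $e_0,\dots,e_{j-1}$ are chosen, the vectors $E(\tau)^*E(\sigma)e_i(s)$, $i<j$, form a compact set, and so do their images under $\mathrm{Id}-P_k$. By \eqref{null}, condition \eqref{orth} holds when the new index $n_k$ or $m_k$ is large. Also by \eqref{null}, $\sup_I\|P_kq_n\|\to0$ as $n\to\infty$, so \eqref{detect} gives the lower bound on $\|f_k\|$.

By \eqref{orth}, the Gram matrix of $(e_i(t))_{i\ge0}$ has norm at most $B:=M^2P^2+4\varepsilon$ on $\ell^2$. Hence, for $t\in I$,
\begin{equation}\label{Bessel}
\sum_i\langle y,e_i(t)\rangle^2\le B\|y\|^2,\qquad\Big\|\sum_i\beta_ie_i(t)\Big\|^2\le B\sum_i\beta_i^2 .
\end{equation}

\medskip
{\sc Step 3}: The nonlinearity. Let $\phi(\theta):=\min\{1,4\max(\theta,0)\}$. For $t\in I$ and $y\in\cH$, put $\theta_0:=1$, $\theta_k(t,y):=\langle y,d_k(t)\rangle$ for $k\ge1$, and
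\[
a_k:=\phi(\theta_k)\,\phi\Big(1-\sup_{j>k}\theta_j\Big)\in[0,1],\qquad k\ge0 .
\]
Let $\chi:\R\to[0,1]$ be Lipschitz, with $\chi(t)=0$ for $t\le T-3h$ and $\chi(t)=1$ for $t\ge T-2h$. Define
\[
F_0(t,y):=A\chi(t)\sum_{k\ge0}a_k(t,y)f_k(t)\quad\text{for }t\in I,
\]
and $F_0:=0$ at other times. Suppressing $t$, we have $\sum_k\phi(\theta_k(y))^2\le1+16B\|y\|^2$ and
\[
|a_k(y)-a_k(y')|\le4|\theta_k(y)-\theta_k(y')|+4\phi(\theta_k(y'))\sup_j|\theta_j(y)-\theta_j(y')| .
\]
By \eqref{Bessel}, the series converges, and $F_0$ has linear growth and is Lipschitz on bounded sets, uniformly in $t$. It is measurable in $t$. By Gronwall's inequality, all exact trajectories for $F_0$ starting at $(0,x)$ exist and stay in a ball of some radius $R_1\ge R$ about the origin. Let $\pi$ be the radial retraction onto that ball, and set $F(t,y):=F_0(t,\pi y)$. Then $F\in\mathcal F$, and its exact trajectories from $(0,x)$ are those of $F_0$.

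\medskip
{\sc Step 4}: Some Galerkin trajectories are unaffected. Fix $k\ge1$, and let $N:=N_{n_k}$ and $z:=z_N^{u_{n_k}}$. By \eqref{detect}, $\theta_k(t,z(t))\ge1$ on $I$. So $a_j(t,z(t))=0$ for $j<k$. For $j\ge k$ we have $\Pi_Nf_j=0$. Hence $\Pi_NF(t,z(t))=0$ for all $t$, and $z$ solves the nonlinear Galerkin system. It follows that
\begin{equation}\label{upper}
\liminf_{N\to\infty}v_N(0,x)\le T\Big(\sup_{\|a\|\le R}\cG(a)+\sup_U\cE\Big).
\end{equation}

\medskip
{\sc Step 5}: Every exact trajectory becomes large. Let $u$ be any control and $y:=y^{0,x,u}$. For $t\in I$,
\[
y(t)=z_\infty^u(t)+A\sum_{j\ge0}b_j(t),\quad b_j(t):=\int_{T-3h}^t\chi(s)\,a_j(s,y(s))\,E(t-s)f_j(s)\d s .
\]
By \eqref{orth}, for $k\ge1$,
\[
|\theta_k(t,y(t))-\langle z_\infty^u(t),d_k(t)\rangle|\le AT\varepsilon\le\tfrac1{16}.
\]
Together with \eqref{osc}, this shows that each $\theta_k(\cdot,y(\cdot))$ has oscillation at most $1/4$ on $I$. In Case 2 it also gives $|\theta_k(t,y(t))|\le1/8$ for $k\ge1$.

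Since $\theta_0=1$ and $\theta_j(T,y(T))\to0$, there is a largest $k\ge0$ with $\theta_k(T,y(T))>1/2$. Along $y$, on all of $I$, we then have $\theta_k\ge1/4$ and $\theta_j\le3/4$ for $j>k$. Thus $a_k(t,y(t))=1$ on $I$. In Case 2, necessarily $k=0$. So in both cases $q_{m_k}(s)=E(T-s)^*p_{m_k}$. For $t\in[T-h,T]$ we obtain
\[
MP\|b_k(t)\|\ge\langle E(T-t)b_k(t),p_{m_k}\rangle=\int_{T-3h}^t\chi(s)\|f_k(s)\|^2\d s\ge\frac h{4R^2},
\]
that is, $\|b_k(t)\|\ge\gamma$. Bounding the cross terms by \eqref{orth},
\[
\Big\|\sum_jb_j(t)\Big\|^2\ge\gamma^2-4T^2\varepsilon\ge\frac{\gamma^2}4 .
\]
Hence $\|y(t)\|\ge A\gamma/2-R$ on $[T-h,T]$, whatever the control, and
\[
v(0,x)\ge h\,\inf\{\cG(a):\|a\|\ge A\gamma/2-R\}.
\]
The numbers $h$, $\gamma$, $R$ and the bound \eqref{upper} do not depend on $A$. Taking $A$ large completes the proof.
\end{proof}

Theorems~\ref{Thm_val} and \ref{Thm_nec}, with Lemma~\ref{Lem_lin}(i), give the announced equivalence.

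\begin{cor}\label{Cor_iff}
In the basic setting, assume {\bf (B1)} and {\bf (DC)}. Fix a coercive cost and $x\in\cH$. The following are equivalent:
\begin{itemize}
\item[(i)] $v_N(0,x)\to v(0,x)$ for every $F\in\mathcal F$;
\item[(ii)] {\bf (CC)} holds;
\item[(iii)] \eqref{LC} holds;
\item[(iv)] the conclusions of Theorems~\ref{Thm_unif} and \ref{Thm_val} hold for all nonlinearities and costs that satisfy {\bf (B2)}, {\bf (B3)} and {\bf (C)}.
\end{itemize}
\end{cor}

\begin{rem}\label{Rem_aut}
Let $\cH$ be infinite-dimensional, let $U$ be its unit ball, and let $\fC=\mathrm{Id}$ and $\cG=\cE=\|\cdot\|^2$.

(i) Convergence can fail for autonomous equations. Take $L=0$, $L_N=0$, and $\Pi_N\to\mathrm{Id}$ strongly. The curves $q_n$ above are then constant, so $F$ is Lipschitz in $(t,y)$ jointly. Adding time as a state variable gives an autonomous, globally Lipschitz counterexample on $\R\times\cH$.

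(ii) Nevertheless, Theorem~\ref{Thm_nec} is false if $F$ is required to be autonomous. Let $\cH=\ell^2(\N;\mathbb C)$, viewed as a real space, with unit vectors $\varphi_k$. Let $L\varphi_k=i\omega_k\varphi_k$, where $\omega_k\ge1$ increases and $\omega_{k+1}/\omega_k\to\infty$. Let $\cH_N$ be the complex span of $\varphi_1,\dots,\varphi_N$, and $L_N=L|_{\cH_N}$. The controls $e^{i\omega_Ns}\varphi_N$ show that {\bf (CC)} fails.

Let $F$ be autonomous and globally Lipschitz. Then $y_N:=y_N^{0,x,u}$ satisfies $\|y_N\|\le C$ and $\|y_N'\|\le C\omega_N$, uniformly in $N$ and $u$. Its defect in the exact equation with control $\Pi_Nu$ is
\[
E(\cdot)(\mathrm{Id}-\Pi_N)x+S(\mathrm{Id}-\Pi_N)F(y_N).
\]
Since $\|L^{-1}(\mathrm{Id}-\Pi_N)\|=1/\omega_{N+1}$, an integration by parts shows that the second term is $O(\omega_N/\omega_{N+1})$. Lemma~\ref{Lem_stab} gives $J(0,x,\Pi_Nu)\le J_N(0,x,u)+o(1)$, uniformly in $u$. Also $\limsup v_N(0,x)\le v(0,x)$ by Lemma~\ref{Lem_seq}(i). Hence $v_N(0,x)\to v(0,x)$.
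\end{rem}

\subsection{Examples that satisfy Condition {\bf (LC)}}\label{Sec_ex}
For linear control operators, \eqref{LC} amounts to uniform convergence of the transfer functions on a vertical line. This kind of convergence is familiar from controller design by approximation \cite{Morris}.

\begin{lem}\label{Lem_check}
Assume {\bf (B1)}.
\begin{itemize}
\item[(i)] If $\fC(U)$ is relatively compact, then \eqref{LC} holds.
\item[(ii)] Let $U$ be a bounded set with nonempty interior in a separable Hilbert space $V$, and let $\fC:V\to\cH$ be linear and bounded. Fix $\lambda>T^{-1}\log M$. On the complexified spaces, put $G_N(\zeta):=(\zeta-L_N)^{-1}\Pi_N\fC$ and $G(\zeta):=(\zeta-L)^{-1}\fC$. Then \eqref{LC} holds if and only if
\begin{equation}\label{Hinf}
\lim_{N\to\infty}\ \sup_{\operatorname{Re}\zeta=\lambda}\|G_N(\zeta)-G(\zeta)\|_{V\to\cH}=0 .
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
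(i) The convergence $E_N(s)a\to E(s)a$ is uniform for $s\in[0,T]$ and $a\in\fC(U)$.

(ii) By linearity we may assume that $U$ is the unit ball. Suppose \eqref{LC}. For $\operatorname{Re}\zeta=\lambda$ and $\|w\|_V\le1$, the Laplace formula for the resolvent gives
\[
G_N(\zeta)w=\sum_{j\ge0}\big(e^{-\zeta T}E_N(T)\big)^j\xi_N,\qquad\xi_N:=\int_0^Te^{-\zeta s}E_N(s)\fC w\d s .
\]
Here $\|\xi_N-\xi_\infty\|\le2\ell_N$, and $\xi_\infty$ lies in the relatively compact set $\cR_\infty+i\cR_\infty$. So each term converges uniformly in $(\zeta,w)$. The series is dominated by a geometric one with ratio $Me^{-\lambda T}<1$, and \eqref{Hinf} follows.

Suppose \eqref{Hinf}, and write $z_N:=S_N\fC(u)$. By Plancherel's theorem,
\[
\varepsilon_N:=\sup_u\|z_N-z_\infty\|_{L^2(0,T;\cH)}\to0 .
\]
Given $u$, $N$, $N'$ and $h\in(0,T)$, choose $s\in[T-h,T]$ with
\[
\|(z_N-z_\infty)(s)\|+\|(z_{N'}-z_\infty)(s)\|\le h^{-1/2}(\varepsilon_N+\varepsilon_{N'}).
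\]
Since $\|z_N(T)-E_N(T-s)z_N(s)\|\le Mch$ for all $N\le\infty$, we get
\[
\|(z_N-z_\infty)(T)\|\le2Mch+2Mh^{-1/2}(\varepsilon_N+\varepsilon_{N'})+\|(E_N-E)(T-s)z_{N'}(s)\| .
\]
The vector $z_{N'}(s)$ lies in a fixed ball of $\cH_{N'}$. So the last term tends to zero as $N\to\infty$, uniformly in $u$ and $s$. Letting $N\to\infty$, then $N'\to\infty$, then $h\to0$, gives \eqref{LC}.
\end{proof}

For parabolic problems, no compactness of $U$ is needed. Let $W$ be a Hilbert space, densely and compactly embedded in $\cH$. Let $\mathfrak a$ be a bounded bilinear form on $W$, not necessarily symmetric, with $\mathfrak a(a,a)+\omega\|a\|^2\ge\mu\|a\|_W^2$ for some $\omega,\mu>0$. Let $-L$ be the associated operator. Let $\cH_N\subset W$ be any finite-dimensional spaces with $\operatorname{dist}_W(a,\cH_N)\to0$ for each $a\in W$, and define $L_N$ by $\langle L_Na,b\rangle=-\mathfrak a(a,b)$ on $\cH_N$.

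\begin{lem}\label{Lem_par}
In this situation let $Z=W'$, $r=2$ and $p>2$. Suppose that $W\subset X$, with $\|a\|_X\le C\|a\|^{1-2/p}\|a\|_W^{2/p}$. Then {\bf (B1)} and {\bf (DC)} hold, and \eqref{LC} holds for every bounded $\fC$.
\end{lem}

\begin{proof}
The space $\mathcal W:=C([0,T];\cH)\cap L^2(0,T;W)$ embeds in $\cY$. Testing the equation with its solution gives the energy estimate
\[
\|E_N(\cdot)x+S_Nf\|_{\mathcal W}\le C(\|x\|+\|f\|_{\cZ}),\qquad N\le\infty .
\]
Let $x\in D(L^2)$, so that $y:=E(\cdot)x\in C^1([0,T];W)$. Let $Q_N$ be the $W$-orthogonal projector onto $\cH_N$. Then $\eta_N:=y-Q_Ny\to0$ in $C^1([0,T];W)$. The function $E_N(\cdot)x-Q_Ny$ solves the linear Galerkin equation with initial value $\Pi_N\eta_N(0)$ and source $\eta_N'+\mathfrak a(\eta_N,\cdot)$. So it tends to zero in $\mathcal W$. Density of $D(L^2)$ now gives {\bf (B1)}. The same argument for the adjoint form gives {\bf (DC)}.

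Let $h\in(0,T)$ and $z:=S_N\fC(u)$. By the energy estimate, $\|z(s)\|_W\le Ch^{-1/2}$ for some $s\in[T-h,T]$, with $C$ independent of $N$ and $u$. By \eqref{orbit}, $E_N(T-s)z(s)$ lies in a compact set that depends only on $h$, and $z(T)$ is within $Mch$ of it. This proves {\bf (CC)}, and Lemma~\ref{Lem_lin}(i) gives \eqref{LC}.
\end{proof}

\section{Application to fluid and wave equations}\label{Sec_appl}
None of the nonlinearities in this section maps $\cH$ into itself, so none is covered by \cite{CKL}.

\subsection{Navier--Stokes equations}
Consider, with $\nu>0$,
\begin{equation}\label{NS}
\partial_ty-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=\fC(u),\qquad\operatorname{div}y=0 .
\end{equation}
On a bounded smooth domain $\Omega\subset\R^2$, let $\cH$ and $W$ be the closures of the divergence-free test fields in $L^2$ and in $H^1$. Let $X:=\cH\cap L^4$ and $(r,p)=(2,4)$.

\begin{cor}
For \eqref{NS} on $\Omega\subset\R^2$ with no-slip conditions, the conclusions of Theorems~\ref{Thm_unif} and \ref{Thm_val} hold for every bounded Borel $\fC:U\to\cH$, every cost satisfying {\bf (C)}, and all Galerkin spaces $\cH_N\subset W$ as in Lemma~\ref{Lem_par}.
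\end{cor}

\begin{proof}
Ladyzhenskaya's inequality $\|a\|_{L^4}^2\le C\|a\|\,\|a\|_W$ allows us to use Lemma~\ref{Lem_par}. The nonlinearity is given by $\langle F(a),\varphi\rangle=\int_\Omega(a\otimes a):\nabla\varphi$. Thus
\[
\|F(a)-F(b)\|_{W'}\le C(\|a\|_{L^4}+\|b\|_{L^4})\|a-b\|_{L^4},
\]
which is {\bf (B2)} with $\kappa=1$. For data in $\cH$ and forces in $L^2(0,T;W')$, the equation has a solution in $C([0,T];\cH)\cap L^2(0,T;W)$, bounded in terms of the norms of the data \cite[Ch.~III, \S3]{Temam}. This gives {\bf (B3)}(a).
\end{proof}

In three dimensions we use a cost that contains a critical norm, a device found for instance in \cite{CC}. Let $H^s_\sigma$ be the Sobolev space of divergence-free fields with mean zero on $\mathbb T^3$. Let $\cH:=H_\sigma^{1/2}$, and let $\cH_N$ consist of the fields with Fourier modes $|k|\le N$.

\begin{cor}
Consider \eqref{NS} on $\mathbb T^3$. Let $\fC:U\to H_\sigma^{1/2}$ and $\cE\ge0$ be bounded and Borel, and let $\cG(a)=\|\nabla(a-y_d)\|_{L^2}^4$ with $y_d\in H^1_\sigma$. Then $v_N(t,x)\to v(t,x)$ in $[0,+\infty]$ for all $t\in[0,T]$ and $x\in H_\sigma^{1/2}$. Here $v$ is the infimum of the cost over the controls for which a solution exists in $C([t,T];H^{1/2}_\sigma)\cap L^4(t,T;H^1_\sigma)$.
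\end{cor}

\begin{proof}
Apply Lemma~\ref{Lem_par} with $W=H_\sigma^{3/2}$, $Z=H_\sigma^{-1/2}$, $X=H_\sigma^1$ and $p=4$. The Sobolev embeddings give
\[
\|(a\cdot\nabla)b\|_{H^{-1/2}}\le C\|(a\cdot\nabla)b\|_{L^{3/2}}\le C\|a\|_{L^6}\|\nabla b\|_{L^2}\le C\|a\|_X\|b\|_X .
\]
The Leray projector is bounded on $H^{-1/2}$. So {\bf (B2)} holds with $C_R$ independent of $R$, and Theorem~\ref{Thm_blowup} applies.
\end{proof}

\subsection{The energy-critical wave equation}
On a bounded smooth domain $\Omega\subset\R^3$, consider
\begin{equation}\label{wave}
\partial_t^2\psi-\Delta\psi+\psi^5=\mathfrak c(u),\qquad\psi|_{\partial\Omega}=0,
\end{equation}
with state $y=(\psi,\partial_t\psi)\in\cH:=H_0^1\times L^2$. Let $\cH_N$ be the square of the span of the first $N$ Dirichlet eigenfunctions. Put $X:=(H_0^1\cap L^{10})\times L^2$, $Z:=\cH$ and $(r,p)=(1,5)$. For the damped equation with a fixed time-independent force, convergence of the Galerkin trajectories was proved in \cite[Cor.~3.6]{KSZ}. Existence of optimal controls is obtained in \cite{KM} by placing a Strichartz norm in the cost. The next result needs no such term.

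\begin{cor}
Let $\mathfrak c:U\to L^2(\Omega)$ be Borel with relatively compact range. Then the conclusions of Theorems~\ref{Thm_unif} and \ref{Thm_val} hold for \eqref{wave} and every cost satisfying {\bf (C)}.
\end{cor}

\begin{proof}
Free waves with data $x$ satisfy $\|\psi\|_{L^4(0,T;L^{12})}\le C\|x\|$; see \cite{BSS} or \cite[Lem.~2.9]{KM}. Interpolation with the bound in $L^\infty(0,T;L^6)$ gives $\|E(\cdot)x\|_{\cY}\le M\|x\|$. Since $E_N=E\Pi_N$, Minkowski's inequality yields {\bf (B1)}. For $F(a)=(0,-a_1^5)$, H\"older's inequality gives {\bf (B2)} with $\kappa=4$. Lemma~\ref{Lem_check}(i), with $\fC=(0,\mathfrak c)$, gives \eqref{LC}.

By \cite[Thm.~3.7]{KM}, for all data in $\cH$ and every right-hand side in $L^1(0,T;L^2)$, there is a mild solution $y\in C([0,T];\cH)$ with $\psi\in L^4(0,T;L^{12})$. Such a solution belongs to $\cY$, so {\bf (B3)}(b) holds.
\end{proof}

\section{Concluding remarks}\label{Sec_concl}
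The results above reduce the convergence of Galerkin value functions to a property of the linear control system. Three questions remain.

1. Without {\bf (DC)}, we have shown that \eqref{LC} is sufficient and that {\bf (CC)} is necessary for convergence over the class $\mathcal F$. We do not identify the exact condition in that case.

2. The converse concerns the whole class $\mathcal F$. For a given $F$, or for all autonomous Lipschitz $F$, the values may converge although \eqref{LC} fails. Remark~\ref{Rem_aut} suggests that a criterion for the autonomous class would involve gaps in the spectrum of $L$.

3. We give no rates, and our controls act through bounded subsets of $\cH$. Boundary controls would require an analogue of Lemma~\ref{Lem_lin} for forces with values in $Z$.

\end{document}
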